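# Too Big to Table: A Sharp Threshold for Parameter-Agnostic Calibration of Variational Bayes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trustworthy variational Bayes (Liu and Li, 2025) recalibrates credible intervals with a table of tempered posteriors. The table is computed before the parameter of interest is known, and each later query is answered by selecting an entry. We determine how large any such table must be, allowing arbitrary data-dependent entries and an arbitrary selection rule. Consider $n$ observations from a $d$-dimensional model with unit Fisher information, in which the norm of the score concentrates and an efficient estimator exists. Fix $\kappa>0$ and let $\sqrt n\ll d\ll n$. The smallest table that supplies valid equal-tailed intervals for every functional of curvature at most $\kappa$ has
$$\exp\{(1+o(1))\,\kappa^2d^2/(2n)\}$$
entries. If the exponent is reduced by any constant factor, there is a squared-distance functional for which all entries miss the truth at once, with probability tending to one. Tables of polynomial size therefore stop working at dimensions of order $\sqrt{n\log n}$. For a Gaussian mean with $\sqrt n\ll d=O(n)$, we also find the limiting profile of the best one-sided coverage as a function of the table size. The lower bound applies to Gaussian mixtures and mixtures of regressions, and is attained for a component mean in an overlapping Gaussian mixture.

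*Keywords:* variational Bayes, credible interval calibration, false confidence, lower bound, rearrangement inequality

## 1 Introduction

Variational Bayes (VB) replaces posterior sampling by optimization, often at the price of credible intervals that are too short. Tempering the likelihood widens these intervals, and the amount of tempering can be tuned to a coverage target (Syring and Martin, 2019). The right amount depends on the parameter of interest $h(\theta)$, so each new question calls for a new calibration.

Liu and Li (2025) avoid this repetition with the *TVB table*, part of their trustworthy variational Bayes (TVB) method. They store fractional variational posteriors for a grid of tempering fractions and a collection of resampled data sets. Nothing in the table depends on $h$. When a functional is specified, they select a stored posterior and report its credible interval. Their theory keeps the dimension of $\theta$ fixed, whereas VB is most needed when that dimension is large.

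We ask how far the idea of a table can be taken. A better table might use finer grids, several priors, richer variational families, bias-corrected fits or exact posteriors. We allow all of these by placing no restriction on the entries, except that they are computed without knowledge of $h$.

For models with unit Fisher information that satisfy Assumptions 1 and 2 below, and for $\sqrt n\ll d\ll n$, the answer is as follows. The least number $m^*$ of entries that gives valid equal-tailed intervals for all functionals of curvature at most a fixed $\kappa$ satisfies
$$\log m^*\sim\frac{\kappa^2d^2}{2n}.\tag{1}$$
It is classical that the ordinary posterior can fail for a curved functional when $d\gg\sqrt n$. By (1), polynomially many posteriors of any kind extend the range of dimensions by a factor of order only $\sqrt{\log n}$.

The lower bound holds even if the entry is selected by an oracle who knows $\theta$, and it puts no constraint on interval length. The functionals responsible are squared distances $\|\theta-a\|^2$ to a benchmark $a$. For a Gaussian mean, these have exact confidence intervals of length $O_P(n^{-1/2})$. The exponential cost thus comes from having to fix the posteriors before seeing the question.

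Section 2 defines tables and curvature. Section 3 describes the hard functionals, a table of nearly minimal size, and earlier work. Section 4 states the theorems, and Section 5 applies them to the two model classes studied by Liu and Li. Section 6 discusses their scope, and Section 7 contains the proofs.

## 2 Preliminaries on Posterior Tables

The data $\mathbf X$ have law $P_\theta$, where $\theta\in\Theta\subset\mathbb R^d$ and $d\ge2$. We write $\mathbb B(a,s)$ for the closed Euclidean ball with center $a$ and radius $s$, and $v_d$ for the volume of the unit ball. Limits are taken as $n\to\infty$. Every quantity may depend on $n$ unless it is called fixed.

### 2.1 Tables and Lookups

A *table* of size $m$ is a list $T=(Q_1,\dots,Q_m)$ of probability distributions on $\mathbb R^d$. Each is a measurable function of $(\mathbf X,\xi)$, where the auxiliary randomness $\xi$ is independent of $\mathbf X$ and has a law free of $\theta$. A *lookup* receives $h:\mathbb R^d\to\mathbb R$ and selects an entry using $(h,\mathbf X,\xi)$.

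For a nominal level $1-\alpha\in(0,1)$, put
$$L(Q,h)=\inf\{y:Q(h\le y)\ge\alpha/2\}.$$
The lookup reports the equal-tailed interval $[L(Q,h),-L(Q,-h)]$ of the selected entry $Q$. The lowest limit available in the table is
$$L_T(h)=\min_{j\le m}L(Q_j,h).$$
If $L_T(h)>h(\theta)$, then no lookup covers $h(\theta)$.

The TVB table is a special case. With $m_0$ fractions and $B$ bootstrap samples, it has $m_0(B+2)$ entries, each a fractional variational posterior in the sense of Yang, Pati and Bhattacharya (2020). The variable $\xi$ records the sample splits and resamples.

### 2.2 Curvature of the Parameter of Interest

For $\kappa>0$, let $\mathcal H_\kappa(\theta)$ consist of the differentiable functions $h$ with $\nabla h(\theta)\ne0$ and
$$\|\nabla h(t)-\nabla h(t')\|\le\kappa\,\|\nabla h(\theta)\|\,\|t-t'\|\qquad\text{for all }t,t'\in\mathbb R^d.$$
These are the functionals of *curvature at most $\kappa$* at $\theta$. The definition excludes kinks and vanishing gradients, the familiar causes of nonregular behavior. Each $h\in\mathcal H_\kappa(\theta)$ satisfies
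$$|h(t')-h(t)-\langle\nabla h(t),t'-t\rangle|\le\tfrac\kappa2\|\nabla h(\theta)\|\,\|t'-t\|^2.\tag{2}$$

Let $m^*$ be the least size of a table for which some lookup has coverage at least $1-\alpha$ for every $\theta\in\Theta$ and every $h\in\mathcal H_\kappa(\theta)$. Coverage is required for each functional separately. The table may depend on the model, on $\Theta$ and on $\kappa$.

The model enters our results through a radius $r$, the size of the error in estimating the whole vector $\theta$. We set
$$\rho=\kappa r,\qquad\lambda=\rho\sqrt d.$$
With unit Fisher information per observation, $r=\sqrt{d/n}$ and $\lambda=\kappa d/\sqrt n$. For a functional with unit gradient, $\lambda/2$ is the ratio of the largest curvature bias $\kappa r^2/2$ to the standard error $r/\sqrt d$.

## 3 Calibration by Lookup as a Covering Problem

### 3.1 Hard Functionals: Distance to a Benchmark

The functional
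$$h_a(t)=\|t-a\|^2$$
belongs to $\mathcal H_\kappa(\theta)$ exactly when $\|\theta-a\|\ge1/\kappa$. It measures, for example, the error of a previously published value $a$. An entry can cover $h_a(\theta)$ only if it gives mass at least $\alpha/2$ to the ball centered at $a$ whose boundary passes through $\theta$.

Here is the heuristic behind (1). Take $a=\theta+V$, where $V$ has length about $1/\kappa$ and a random direction. The data locate $\theta$ only to within $r$, so they leave $a$ spread over a region as large as a ball of radius $(\kappa^{-2}+r^2)^{1/2}$. One entry can serve a set of benchmarks whose volume is at most $2/\alpha$ times that of a ball of radius $1/\kappa$. The ratio of the volumes of the two balls is $(1+\rho^2)^{d/2}$, whose logarithm is about $\lambda^2/2$ for small $\rho$.

The proof makes this comparison rigorous without a normal approximation to the posterior. A Sobolev inequality bounds the height of the posterior density. A rearrangement inequality then shows that a uniform distribution on a ball is the easiest case for the table.

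### 3.2 A Table of Nearly Minimal Size

The matching construction stores points on random lines through an estimator. With enough lines, one is steep enough to overcome both the bias of the estimator and the curvature of $h$ along the line.

**Algorithm 1 (Random-line table).** The inputs are an estimator $\hat\theta$ and numbers $r$, $\kappa$ and $\epsilon\in(0,1)$.

*Construction.*

1. Set $M=\lceil\exp\{(1+3\epsilon/4)\lambda^2/2\}\rceil$ and $K=\lceil\lambda^2\rceil$.
2. Draw independent uniform unit vectors $w_1,\dots,w_M$. Put $t_{jk}=\hat\theta+(k/K)rw_j$ for integers $|k|\le K$.
3. For all $j,k,l$, store the distribution with mass $1/2$ at each of $t_{jk}$ and $t_{jl}$.

*Lookup, given $h$ and a nonempty closed target interval $I$, possibly $\mathbb R$.*

4. Choose $j$ to maximize $\langle\nabla h(\hat\theta),w_j\rangle$, and let $\mathcal Y=\{h(t_{jk}):|k|\le K\}$.
5. Move each endpoint of $I$ to the nearest point of $[\min\mathcal Y,\max\mathcal Y]$. Round the lower endpoint down, and the upper endpoint up, to elements of $\mathcal Y$.
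6. Select the entry supported on the two corresponding points. Its credible interval $C(I)$ is the rounded interval.

The algorithm serves to show that the lower bound has the right exponent. Its entries are not variational fits.

### 3.3 Related Literature

Stein (1959) showed that the flat-prior posterior, or fiducial distribution, of the squared length of a high-dimensional normal mean can be far from any confidence statement. Fraser (2011) traces such discrepancies to the curvature of the parameter of interest. The false confidence theorem of Balch, Martin and Ferson (2019) gives a general obstruction for one data-dependent distribution, using complements of small neighborhoods of the truth. Martin (2024) shows that complements of convex sets are affected under the flat-prior Gaussian posterior. Berger, Bernardo and Sun (2015) seek a single prior that is a reasonable compromise for several parameters of interest.

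These are the closest earlier works, and their obstructions concern a single distribution. Theorem 1 gives a false hypothesis, the complement of a ball of radius about $1/\kappa$, that is accepted by every member of an arbitrary exponentially long list. Theorem 2 identifies the length at which this stops being possible. We know of no earlier determination of that length.

Bickel and Ritov (2003) study when one nonparametric estimator can be plugged into many functionals. The role of $d^2/n$ in likelihood asymptotics is well known (Portnoy, 1988; Andresen and Spokoiny, 2014). Koltchinskii and Zhilova (2021) show that estimators tailored to a sufficiently smooth functional remain efficient far beyond $d=\sqrt n$. The preprint *Lower Bounds for List Estimation* (2026) bounds the mean squared error of the best of $m$ point estimates, with bounds that decrease like $m^{-2/d}$. That factor tends to one on both sides of (1), so our transition occurs well before a list can improve the estimation of $\theta$ itself.

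Our tools come from information theory. Sphere covering and random coding go back to Shannon (1959), and the proof of Theorem 3 adapts the second-order analysis of lossy compression in Kostina and Verdú (2012). Rearrangement as a refinement of the entropy power inequality is developed by Wang and Madiman (2014). Lemma 1 is an in-probability analogue of Efroimovich's inequality, which Aras, Lee, Pananjady and Courtade (2019) derive from a logarithmic Sobolev inequality.

## 4 Theoretical Results

The lower bound needs only that the data are not too informative.

**Assumption 1 (Size of the score).** The parameter set is $\Theta=\mathbb B(\theta_0,\delta)$, with $d\to\infty$ and $r/\delta\to0$. The data have a positive density $p_\theta(\mathbf x)$ that is continuously differentiable in $\theta$ on a neighborhood of $\Theta$. The score $S_\theta=\nabla_\theta\log p_\theta(\mathbf X)$ satisfies
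$$\sup_{\theta\in\Theta}\mathbb E_\theta\Big(\frac rd\|S_\theta\|-1\Big)_+\to0.\tag{3}$$

**Remark 1.** Suppose that $d\to\infty$ and the data are $n$ i.i.d. observations. Let the score $s_\theta$ of one observation have mean zero and covariance $\mathcal I(\theta)$. Then (3) holds with $r^2=d/(n\iota)$ if, uniformly on $\Theta$,
$$\operatorname{tr}\mathcal I(\theta)\le(1+o(1))d\iota,\qquad\|\mathcal I(\theta)\|_{\rm op}=O(\iota),\qquad\mathbb E_\theta\|s_\theta\|^4=O(d^2\iota^2).\tag{4}$$
Indeed, $\operatorname{Var}\|S_\theta\|^2\le n\mathbb E_\theta\|s_\theta\|^4+2n^2\operatorname{tr}\mathcal I(\theta)^2=o(n^2d^2\iota^2)$. Thus $(r\|S_\theta\|/d)^2$ has mean at most $1+o(1)$ and variance $o(1)$, and it remains to use $(y-1)_+\le(y^2-1)_+$ for $y\ge0$.

For $0\le\gamma<1$, define
$$\Psi_\gamma=\frac d2\log\frac{1+\rho^2}{1+\gamma\rho^2}.$$

**Theorem 1 (Small tables fail).** *Suppose that Assumption 1 holds and $\lambda\to\infty$. Fix $\epsilon\in(0,1)$ and $\gamma\in[0,1)$. For every sequence of tables with*
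$$\log(2m/\alpha)\le(1-\epsilon)\Psi_\gamma,$$
*there are $\theta\in\Theta$ and $a\in\mathbb R^d$ with $1\le\kappa\|\theta-a\|\le1+o(1)$ such that*
$$P_\theta\{L_T(h_a)\le h_a(\theta)+\gamma r^2\}\to0.$$
*In particular, $h_a\in\mathcal H_\kappa(\theta)$, and the coverage of every lookup for $h_a(\theta)$ tends to zero.*

**Remark 2.** The theorem also rules out three natural repairs.

- *Changing the level.* Since $\alpha$ may depend on $n$, the conclusion survives a nominal error rate as small as $\exp\{-o(\Psi_\gamma)\}$.
- *Mixing or reweighting entries.* The proof uses only that the reported distribution is dominated by a measure of mass $m$ that does not depend on $h$. It therefore covers $h$-dependent mixtures of entries. It also covers $h$-dependent reweighting by densities bounded by $W$, with $m$ replaced by $mW$.
- *Changing the shape of the interval.* Take $\gamma>0$. With probability tending to one, every interval that contains $h_a(\theta)$ and has mass at least $\alpha/2$ under some entry is longer than $\gamma r^2$. This is $\gamma\lambda/2$ times the delta-method standard error $2r/(\kappa\sqrt d)$.

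For the upper bound, we need an estimator that attains the radius $r$.

**Assumption 2 (Efficient estimation).** There is an estimator $\hat\theta$ such that, uniformly over $\theta\in\Theta$ and deterministic unit vectors $u$,
$$\|\hat\theta-\theta\|\le(1+o_P(1))\,r,\qquad\langle u,\hat\theta-\theta\rangle=O_P(r/\sqrt d).$$

**Theorem 2 (Larger tables succeed).** *Suppose that Assumption 2 holds, $\lambda\to\infty$ and $\rho\to0$. Fix $\epsilon\in(0,1)$. For large $n$, the table of Algorithm 1 has $\log m\le(1+\epsilon)\lambda^2/2$. Put $\zeta=4\|\nabla h(\theta)\|r/(\lambda\sqrt d)$. Uniformly over $\theta\in\Theta$ and $h\in\mathcal H_\kappa(\theta)$, with probability tending to one, every target interval $I$ satisfies*
$$h(\theta)\in I\ \Longrightarrow\ h(\theta)\in C(I)\ \Longrightarrow\ \operatorname{dist}(h(\theta),I)\le\zeta,$$
*and the length of $C(I)$ exceeds that of $I$ by at most $2\zeta$.*

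**Remark 3.** The choice $I=\mathbb R$ gives coverage tending to one. One may instead take a Wald interval around any asymptotically normal estimator designed for $h$, with standard error of order $\|\nabla h(\theta)\|r/\sqrt d$. Since $\zeta$ is of smaller order, $C(I)$ then has the same limiting coverage and the same length to first order.

**Corollary 1 (Sharp threshold).** *Let $\alpha$ be fixed, and suppose that Assumptions 1 and 2 hold with the same $r$. If $\lambda\to\infty$ and $\rho\to0$, then $\log m^*\sim\lambda^2/2$. In particular, (1) holds when $r^2=d/n$, $\kappa$ is fixed and $\sqrt n\ll d\ll n$.*

For a Gaussian mean, we can resolve the transition itself. Let $X_1,\dots,X_n$ be i.i.d. $N(\theta,\mathbf I_d)$, with $\Theta=\mathbb R^d$ and $r^2=d/n$. Define
$$c^*(m)=\sup_{T\text{ of size }m}\ \inf_{\theta\in\mathbb R^d,\ h\in\mathcal H_\kappa(\theta)}P_\theta\{L_T(h)\le h(\theta)\}.$$
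This is the best worst-case coverage of a lower credible limit. It is also an upper bound on the worst-case coverage of equal-tailed intervals.

**Theorem 3 (Coverage profile for a Gaussian mean).** *Let $Y=\|e_1+\kappa Z/\sqrt n\|$, where $Z\sim N(0,\mathbf I_d)$ and $e_1$ is the first coordinate vector. For all $n$, $m$ and $d\ge2$,*
$$c^*(m)\le\mathbb E\min\{1,(2m/\alpha)Y^{1-d}\}.\tag{5}$$
*If $\alpha$ is fixed, $\lambda\to\infty$ and $\rho=O(1)$, then*
$$\sup_{m\ge1}\left|c^*(m)-\Phi\Big(\frac{\log m-\frac d2\log(1+\rho^2)}{\tau}\Big)\right|\to0,\qquad\tau^2=\frac{d\rho^2(2+\rho^2)}{2(1+\rho^2)^2},$$
*where $\Phi$ is the standard normal distribution function.*

**Remark 4.** Take $n=3000$, $d=1000$, $\kappa=1$ and $\alpha=0.05$. Then $nY^2$ is noncentral chi-squared with mean $n+d$, and
$$P(nY^2\le n+d-y)\le\exp\{-y^2/(4d+8n)\}$$
for $y>0$ (Birgé, 2001, Lemma 8.1). With $y=400$, (5) gives
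$$c^*(10^{35})\le e^{-40/7}+40\cdot10^{35}\cdot1.2^{-499.5}<0.005.$$
So no table with $10^{35}$ entries has worst-case coverage above $0.5\%$. The functionals responsible have true value 1, and their unbiased estimator $\|\bar X-a\|^2-d/n$ has standard deviation below $0.04$.

## 5 Two Examples: Gaussian Mixtures and Mixtures of Linear Regressions

Here $\alpha$, $\kappa$ and the weight $\pi\in(0,1)$ of the first component are fixed. We treat all parameters outside one block $\theta$ as known. The lower bounds carry over to the full models and to larger parameter sets, because any table for those yields a table for $\theta$ by taking marginals.

### 5.1 Gaussian Mixture Model

First let the observations have law $\pi N(\theta,\mathbf I_p)+(1-\pi)N(0,\mathbf I_p)$, and let $\theta_0=\Delta e_1$ with $\Delta>0$ fixed. Write $\varphi$ for the standard normal density and $y$ for the first coordinate of an observation. Define
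$$w(y)=\frac{\pi\varphi(y-\Delta)}{\pi\varphi(y-\Delta)+(1-\pi)\varphi(y)},\qquad\iota=\mathbb E_{\theta_0}w(y)^2.$$

**Proposition 1 (Component mean).** *If $\sqrt n\ll p\ll n$ and $\Theta=\mathbb B(\theta_0,\delta)$ with $\sqrt{p/n}\ll\delta\ll1$, then*
$$\log m^*\sim\frac{\kappa^2p^2}{2n\iota}.$$

The mixture model of Liu and Li also has an unrestricted covariance matrix in each component, and there the obstruction appears much earlier. Let the first component be $N(0,\Sigma)$. Regard $\theta=\Sigma$ as a vector of dimension $d=p(p+1)/2$, with the Frobenius norm.

**Proposition 2 (Component covariance).** *If $n^{1/4}\ll p\ll n^{1/2}$ and $\Theta=\mathbb B(\mathbf I_p,\delta)$ with $p/\sqrt n\ll\delta\ll1$, then*
$$\log m^*\ge(1-o(1))\frac{\kappa^2p^4}{4n\pi}.$$

In this range, tables of polynomial size fail once $p\gg(n\log n)^{1/4}$.

### 5.2 Mixture Linear Regression Model

There are $n$ independent groups, each with $J$ responses and a $J\times p$ design matrix. A group has coefficient vector $\theta$ with probability $\pi$, and a known coefficient vector otherwise. The design entries and the errors are independent standard normal variables.

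**Proposition 3 (Regression coefficients).** *If $\sqrt{nJ}\ll p\ll nJ$ and $\Theta$ is a ball of fixed radius, then*
$$\log m^*\ge(1-o(1))\frac{\kappa^2p^2}{2nJ\pi}.$$

## 6 Discussion

The results locate the limit of calibration by lookup. They give no obstruction when $\lambda$ stays bounded, which includes regular models with fixed dimension and fixed curvature. Once $\lambda$ diverges, no choice of tempering, prior, variational family or selection rule avoids the cost in Theorem 1.

The restriction that matters is that the answer is a credible interval of a stored distribution, or of a positive combination of stored distributions. Subtraction escapes the bound. For a Gaussian mean with a flat prior, the posterior with fraction $\omega$ gives $h_a$ the mean $\mu_\omega=\|\bar X-a\|^2+d/(n\omega)$. Hence $3\mu_1-2\mu_{1/2}$ is unbiased for $h_a(\theta)$, an instance of the extrapolation idea of Cook and Stefanski (1994). This suggests extrapolating across a TVB table when the dimension is large.

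We have not determined the exponent for tables whose entries must be variational fits; it can only be larger. Nor do we claim that the constants in Propositions 2 and 3 are sharp, since their proofs reveal the component labels to the table.

## 7 Proofs

We use two classical inequalities.

- *The $L^1$ Sobolev inequality* (Federer and Fleming, 1960). Every compactly supported Lipschitz function $g$ on $\mathbb R^d$ satisfies $d\,v_d^{1/d}\|g\|_{d/(d-1)}\le\int\|\nabla g\|$.
- *The Riesz rearrangement inequality* (Lieb and Loss, 2001, Theorem 3.7). For nonnegative integrable $g_1,g_2,g_3$, the integral $\iint g_1(t)g_2(a-t)g_3(a)\,dt\,da$ does not decrease when each function is replaced by its symmetric decreasing rearrangement.

Under Assumption 1, give $\theta$ the prior density
$$\nu(\theta)=\frac{d+1}{v_d\delta^{d+1}}\,(\delta-\|\theta-\theta_0\|)_+,$$
and let $f(\cdot\mid\mathbf X)$ be the posterior density. We write $\mathbb P$ for joint probabilities under this prior.

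**Lemma 1 (Height of the posterior).** *Under Assumption 1, for each fixed $\eta\in(0,1)$,*
$$\mathbb P\left\{f(\theta\mid\mathbf X)>\frac1{v_d\,((1-\eta)r)^d}\right\}\to0.$$

*Proof.* Put $F=f(\theta\mid\mathbf X)$ and $G=(r/d)\|\nabla_\theta\log f(\theta\mid\mathbf X)\|$. We have $\nabla\log f=S_\theta+\nabla\log\nu$ almost surely, and $\int\|\nabla\nu\|=(d+1)/\delta$. Therefore
$$b_n:=\mathbb E(G-1)_+\le\sup_{\theta\in\Theta}\mathbb E_\theta\Big(\frac rd\|S_\theta\|-1\Big)_++\frac{(d+1)r}{d\delta}\to0.$$

For $s>0$, let $t_s=1/\{v_d(sr)^d\}$ and $q(s)=\mathbb P(F>t_s)$. The function $q$ is nondecreasing. Given $\mathbf X$, the function $g=(f-t_s)_+$ is Lipschitz with compact support, and is positive on a set of volume at most $1/t_s$. The Hölder and Sobolev inequalities give
$$\int g\le t_s^{-1/d}\|g\|_{d/(d-1)}\le\frac{sr}d\int_{\{f>t_s\}}\|\nabla f\|.$$
Averaging over $\mathbf X$ shows that, for $s\le1$,
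$$q(s)-\mathbb E\Big[\frac{t_s}F\mathbf 1\{F>t_s\}\Big]\le s\,\mathbb E[G\,\mathbf 1\{F>t_s\}]\le s\,q(s)+b_n.\tag{6}$$
For every $F>0$, the substitution $t=t_s$ yields
$$\int_0^1\frac{t_s}F\mathbf 1\{t_s<F\}\,ds\le\int_0^\infty\frac{t_s}F\mathbf 1\{t_s<F\}\,\frac{ds}s=\frac1d.$$
Now move $s\,q(s)$ to the left side of (6) and integrate over $[1-\eta,1]$. This gives $\frac12\eta^2q(1-\eta)\le\eta b_n+1/d$, which tends to zero. ∎

**Lemma 2 (Comparison with a ball).** *Let $U$ be uniform on the unit ball, and let $V$ be independent of $U$ and uniform on a ball centered at zero. Suppose that $0\le g\le1/(v_dr_1^d)$, that $\int g\le1$, and that $A$ has volume at most $v_dr_2^d$. Then*
$$\int g(t)\,P(t+V\in A)\,dt\le P(\|r_1U+V\|\le r_2).$$

*Proof.* Let $g^*$ be the symmetric decreasing rearrangement of $g$, and put $\psi(t)=P(\|t+V\|\le r_2)$. By the Riesz inequality, the left side is at most $\int g^*\psi$.

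The function $\psi$ is proportional to the volume of the intersection of two balls whose centers are $\|t\|$ apart. It is therefore radial and nonincreasing. Let $\psi_1$ be its value at radius $r_1$, and let $k$ be the density of $r_1U$. Inside $\mathbb B(0,r_1)$ we have $g^*\le k$ and $\psi\ge\psi_1$. Outside, both inequalities are reversed. Hence
$$\int(g^*-k)\psi\le\psi_1\int(g^*-k)\le0.\qquad∎$$

**Proof of Theorem 1.** Since $\log y\ge1-1/y$,
$$\Psi_\gamma\ge\frac{(1-\gamma)d\rho^2}{2(1+\rho^2)}\ge\frac{1-\gamma}4\min(d,\lambda^2)\to\infty.$$
Set $x=\min(\Psi_\gamma,d)^{1/2}$ and $R=e^{x/d}/\kappa$, so that $\kappa R\to1$. Draw $\theta$ from $\nu$. Draw $V$ uniformly from $\mathbb B(0,R)$, independently of $(\theta,\mathbf X,\xi)$, and put $a=\theta+V$. Then
$$\mathbb P(\kappa\|V\|<1)=e^{-x}\to0.\tag{7}$$
It suffices to show that the event $\mathcal E=\{L_T(h_a)\le h_a(\theta)+\gamma r^2\}$ has probability tending to zero. By (7), the same then holds conditionally on $\kappa\|V\|\ge1$, and some admissible pair $(\theta,a)$ has probability at most this conditional average.

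*Step 1: the benchmarks served by the table have small volume.* Let $\mathcal M=\sum_jQ_j$ and $s^2=R^2+\gamma r^2$. On $\mathcal E$, some entry gives mass at least $\alpha/2$ to $\mathbb B(a,s)$. So $a$ belongs to
$$A=\{a':\mathcal M(\mathbb B(a',s))\ge\alpha/2\},$$
a set that depends only on $(\mathbf X,\xi)$. Fubini's theorem gives $\int\mathcal M(\mathbb B(a',s))\,da'=mv_ds^d$. By Markov's inequality, $A$ has volume at most $v_dr_2^d$, where $r_2=(2m/\alpha)^{1/d}s$.

*Step 2: comparison with a ball.* Put $\eta=\epsilon(1-\gamma)/6$ and $r_1=(1-\eta)r$. Given $(\mathbf X,\xi)$, the parameter has density $f$ and is independent of $V$. Apply Lemma 2 to $g=f\,\mathbf 1\{f\le1/(v_dr_1^d)\}$, and use Lemma 1 for the remaining mass. This gives
$$\mathbb P(\mathcal E)\le P(\|r_1U+V\|\le r_2)+o(1).\tag{8}$$

*Step 3: comparison of the radii.* We have
$$\kappa^2\|r_1U+V\|^2=\kappa^2\|V\|^2+(1-\eta)^2\rho^2\|U\|^2+2(1-\eta)\rho\langle U,\kappa V\rangle.$$
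Here $\|U\|\to1$ in probability. Also $\mathbb E\langle U,\kappa V\rangle^2\le(\kappa R)^2/d$, so the last term is $O_P(\rho/\sqrt d)=O_P(\rho^2/\lambda)=o_P(\rho^2)$. Together with (7), this shows that, with probability tending to one,
$$\kappa^2\|r_1U+V\|^2\ge1+(1-3\eta)\rho^2.$$

The function $y\mapsto\frac d2\log\{(1+y\rho^2)/(1+\gamma\rho^2)\}$ is concave, vanishes at $\gamma$, and equals $\Psi_\gamma$ at 1. Since $1-3\eta=\gamma+(1-\epsilon/2)(1-\gamma)$,
$$\frac d2\log\frac{1+(1-3\eta)\rho^2}{1+\gamma\rho^2}\ge(1-\epsilon/2)\Psi_\gamma.$$
On the other hand, $\kappa^2s^2\le e^{2x/d}(1+\gamma\rho^2)$ and $x=o(\Psi_\gamma)$. So, for large $n$,
$$\frac d2\log\frac{\kappa^2r_2^2}{1+\gamma\rho^2}\le x+\log\frac{2m}\alpha<(1-\epsilon/2)\Psi_\gamma.$$
Thus $\kappa^2r_2^2<1+(1-3\eta)\rho^2$, and the right side of (8) tends to zero. ∎

The next two proofs use a standard estimate for spherical caps. Write $\operatorname{cap}(c)=P(\langle w,e_1\rangle\ge c)$, where $w$ is a uniform unit vector.

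**Lemma 3.** *For $0\le c<1$, we have $\operatorname{cap}(c)\le(1-c^2)^{(d-1)/2}$. For fixed $c_0<1$ and large $d$, uniformly over $d^{-1/2}\le c\le c_0$,*
$$\log\operatorname{cap}(c)=\tfrac d2\log(1-c^2)+O\{1+\log(c\sqrt d)\}.$$

*Proof.* We have $\operatorname{cap}(c)=k_d\int_c^1(1-x^2)^{(d-3)/2}dx$, where $k_d\sim\sqrt{d/(2\pi)}$. Substitute $x^2=c^2+(1-c^2)y^2$. Since $x\ge y$, we have $dx\le(1-c^2)\,dy$, which gives the first claim.

For the lower bound, integrate only over $[c,c+1/(cd)]$. On this interval $x^2-c^2\le3/d$. The integrand is therefore at least $(1-c^2)^{d/2}$ times a positive constant depending only on $c_0$. ∎

**Proof of Theorem 2.** The table has $M(2K+1)^2$ entries, so $\log m\le(1+3\epsilon/4)\lambda^2/2+O(\log\lambda)$. This proves the size bound. Note that $d=\lambda^2/\rho^2\to\infty$.

By rescaling $h$, assume that $\|\nabla h(\theta)\|=1$. All estimates below are uniform in $\theta$ and $h$. Put $g=\nabla h(\hat\theta)$. Assumption 2, inequality (2) and the identity $r/\sqrt d=\rho r/\lambda$ give
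$$\|g\|=1+o_P(1),\qquad|h(\hat\theta)-h(\theta)|\le\{\tfrac12+o_P(1)\}\rho r.\tag{9}$$

Since $(1+\epsilon/4)^2<1+3\epsilon/4<4$, Lemma 3 shows that $M\operatorname{cap}((1+\epsilon/4)\rho)\to\infty$ and $M\operatorname{cap}(2\rho)\to0$. The directions are independent of $g$. So, with probability tending to one, the selected direction $w$ satisfies
$$(1+\epsilon/4)\rho\|g\|\le\langle g,w\rangle\le2\rho\|g\|.\tag{10}$$
By (2), (9) and (10),
$$h(\hat\theta+rw)-h(\theta)\ge r\langle g,w\rangle-\tfrac12\rho r-|h(\hat\theta)-h(\theta)|\ge\{\epsilon/4-o_P(1)\}\rho r.$$
The same lower bound holds for $h(\theta)-h(\hat\theta-rw)$. Hence $\min\mathcal Y<h(\theta)<\max\mathcal Y$ with probability tending to one.

Also with probability tending to one, the derivative of $s\mapsto h(\hat\theta+sw)$ is bounded in absolute value on $[-r,r]$ by $2\rho\|g\|+\rho\le4\rho$. The values of $h$ at adjacent grid points then differ by at most $4\rho r/K\le\zeta$. Consequently $\mathcal Y$ has no gap longer than $\zeta$.

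Work on these two events. If $I$ meets $[\min\mathcal Y,\max\mathcal Y]$, then $C(I)$ contains their intersection and extends it by at most $\zeta$ at each end. All the claims follow. Otherwise $C(I)$ is the single point $\min\mathcal Y$ or $\max\mathcal Y$. Then $h(\theta)$ lies in neither $I$ nor $C(I)$, and the claims again hold. ∎

**Proof of Corollary 1.** As $\rho\to0$, we have $\Psi_0\sim\lambda^2/2$. Theorem 1 with $\gamma=0$, applied along subsequences, gives $\liminf 2\lambda^{-2}\log m^*\ge1$. Theorem 2 with $I=\mathbb R$ gives $\limsup2\lambda^{-2}\log m^*\le1$. ∎

**Proof of Theorem 3.** The residuals $X_i-\bar X$ are independent of $\bar X$ and have a law free of $\theta$. We absorb them into $\xi$ and write $\bar X=\theta+Z/\sqrt n$.

*Upper bound on coverage.* Draw $\theta$ uniformly from $\mathbb B(0,R)$, draw an independent uniform unit vector $u$, and put $a=\theta-u/\kappa$. Then $h_a\in\mathcal H_\kappa(\theta)$. The vector $\kappa(\bar X-a)=u+\kappa Z/\sqrt n$ is spherically symmetric, and its length has the law of $Y$. We denote this length by $Y$ as well.

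Let $R\to\infty$ with everything else fixed. Given $(Z,u)$, the law of $\bar X$ is a translate of the prior, and its total variation distance from the prior tends to zero. Up to an error that vanishes with this limit, we may therefore treat $\bar X-a$ as independent of $(\bar X,\xi)$.

Condition on $\bar X$, $\xi$ and $Y$, and suppose that $Y>1$. The point $\bar X$ is not in $\mathbb B(a,1/\kappa)$. A point $t$ at distance $s/\kappa>0$ from $\bar X$ lies in that ball only if the cosine of the angle between $t-\bar X$ and $a-\bar X$ is at least
$$\frac{s^2+Y^2-1}{2sY}\ge\sqrt{1-Y^{-2}}.$$
By Lemma 3, this has conditional probability at most $Y^{1-d}$. Hence $\sum_jQ_j(\mathbb B(a,1/\kappa))$ has conditional mean at most $mY^{1-d}$. The event $L_T(h_a)\le h_a(\theta)$ requires this sum to be at least $\alpha/2$. Markov's inequality gives (5), since the minimum there equals one when $Y\le1$.

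*Lower bound on coverage.* Let the entries be point masses at $\bar X+rw_j$, for $m$ independent uniform unit vectors $w_j$. Given $\theta$ and $h\in\mathcal H_\kappa(\theta)$, put $u=\nabla h(\theta)/\|\nabla h(\theta)\|$ and $a=\theta-u/\kappa$. By (2),
$$h(t)-h(\theta)\le\tfrac\kappa2\|\nabla h(\theta)\|\,(\|t-a\|^2-\kappa^{-2}).$$
So it suffices that one entry falls in $\mathbb B(a,1/\kappa)$. Again $Y=\kappa\|\bar X-a\|$ has the stated law. Given $\bar X$, each entry falls in the ball independently with probability $\operatorname{cap}(c_Y)$, where $c_Y=(\rho^2+Y^2-1)/(2\rho Y)$. Thus
$$c^*(m)\ge\mathbb E\big[1-\exp\{-m\operatorname{cap}(c_Y)\}\big].\tag{11}$$

*Asymptotics.* The hypotheses imply that $d\to\infty$ and that $\tau$ is of exact order $\lambda$. Put
$$D=Y^2-1-\rho^2=\frac{2\rho}{\sqrt d}Z_1+\frac{\rho^2}d(\|Z\|^2-d).$$
The pair $(Z_1,(\|Z\|^2-d)/\sqrt{2d})$ converges in law to two independent standard normal variables. Hence $D$, divided by its standard deviation $\{(4\rho^2+2\rho^4)/d\}^{1/2}$, converges to $N(0,1)$. In particular $D=O_P(\rho/\sqrt d)=o_P(\rho^2)$. For $W=d\log Y$, Taylor's formula gives
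$$W=\Psi_0+\frac{dD}{2(1+\rho^2)}+O_P(1),$$
so $(W-\Psi_0)/\tau$ converges in law to $N(0,1)$.

In (5), the logarithm of $(2/\alpha)Y^{1-d}$ is $-W+O_P(1)$. In (11), direct calculation gives
$$c_Y=\frac{\rho\,(1+o_P(1))}{\sqrt{1+\rho^2}},\qquad1-c_Y^2=Y^{-2}\Big(1-\frac{D^2}{4\rho^2}\Big).$$
Since $D^2/\rho^2=O_P(1/d)$, Lemma 3 yields $\log\operatorname{cap}(c_Y)=-W+O_P(\log\lambda)$.

Both bounds therefore have the form $\mathbb E\,F(\log m-W+o_P(\tau))$. The remainder does not depend on $m$, and $F$ is a fixed distribution function, either $\min(1,e^y)$ or $1-\exp(-e^y)$. Since $\tau\to\infty$, both bounds equal $\Phi((\log m-\Psi_0)/\tau)+o(1)$, uniformly in $m$. ∎

**Proof of Proposition 1.** Take $d=p$ and $r^2=p/(n\iota)$. The score of an observation $x$ is $w_\theta(x)(x-\theta)$, where $w_\theta(x)\in(0,1)$ is the conditional probability of the first component. This probability depends on $x$ only through $\langle\theta,x\rangle$. So $\mathcal I(\theta)$ has one bounded eigenvalue in the direction of $\theta$, and $p-1$ eigenvalues equal to $\mathbb E_\theta w_\theta^2$. The latter is a continuous function of $\|\theta\|$ alone, and equals $\iota+o(1)$ on $\Theta$. Also $\mathbb E_\theta\|x-\theta\|^4=O(p^2)$. Hence (4) and Assumption 1 hold.

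For Assumption 2, split off the first coordinate: $x_i=(y_i,x_i^\perp)$ and $\theta=(\theta_1,\theta^\perp)$. Let $z_i$ indicate the first component. Then $x_i^\perp=z_i\theta^\perp+g_i$, where $g_i$ is standard normal and independent of $(y_i,z_i)$. The function
$$b(t)=\pi\int w(t+s)\varphi(s)\,ds$$
is positive and Lipschitz, and $\mathbb E_\theta[z_iw(y_i)]=b(\theta_1)$. Since $w(y_i)=\mathbb E_{\theta_0}[z_i\mid y_i]$, we have $b(\Delta)=\iota$. Define
$$\hat\theta_1=\frac{\bar y}\pi,\qquad\hat\theta^\perp=\frac{\sum_iw(y_i)x_i^\perp}{n\,b(\hat\theta_1)}.$$
By Chebyshev's inequality, $\hat\theta_1-\theta_1$ and $n^{-1}\sum_iz_iw(y_i)-b(\hat\theta_1)$ are $O_P(n^{-1/2})$, uniformly on $\Theta$. Therefore
$$\hat\theta^\perp-\theta^\perp=O_P(n^{-1/2})\,\theta^\perp+\sigma_nG,\qquad\sigma_n^2=\frac{\sum_iw(y_i)^2}{n^2b(\hat\theta_1)^2}=\frac{1+o_P(1)}{n\iota},$$
with $G\sim N(0,\mathbf I_{p-1})$. This proves Assumption 2, and Corollary 1 applies. ∎

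**Proof of Propositions 2 and 3.** A table computed from the observations is also a table computed from the observations and their labels $z_i$. It is therefore enough to verify (4) for the labeled data.

In Proposition 2, the score of one labeled observation is $\frac z2\Sigma^{-1/2}(gg^\top-\mathbf I_p)\Sigma^{-1/2}$, with $g$ standard normal. For symmetric $A$, we have $\operatorname{Var}(g^\top Ag)=2\|A\|_F^2$. Hence $\|\mathcal I(\Sigma)\|_{\rm op}\le\pi/\{2(1-\delta)^2\}$. The fourth moment of the norm of the score is $O(p^4)=O(d^2)$. Thus (4) holds with $\iota=\pi/2$.

In Proposition 3, the score of one labeled group is $zX^\top\varepsilon$, where $X$ is its design matrix and $\varepsilon$ its error vector. Its covariance is $\pi J\mathbf I_p$, and the fourth moment of its norm is $\pi J(J+2)p(p+2)$. Thus (4) holds with $\iota=\pi J$.

In both cases, $r^2=d/(n\iota)$ satisfies $r/\delta\to0$, $\rho\to0$ and $\lambda\to\infty$. Theorem 1 gives $\log m^*\ge(1-o(1))\kappa^2d^2/(2n\iota)$, which is the stated bound. ∎
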